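\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Tracy--Widom fluctuations and a modular law at the spectral edge of non-periodic banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the spectral edge of $N\times N$ non-periodic symmetric banded matrices with bandwidth $N^{5/6+\varepsilon}\le b\le N$, whose entries in the band are independent and centred, with equal variance and bounded moments. The largest eigenvalues have Tracy--Widom fluctuations, and the exponent $5/6$ cannot be lowered. When also $b=o(N)$, the boundary changes the edge at leading order. The edge moves from $2$ to $2-(c_*+o(1))(b/N)^4$, where $c_*\approx77.88$ comes from a critical value of the Eisenstein series $E_4$. The level density on this scale is parametrised by $E_4$ and $E_2$, and the top eigenvectors follow a Lam\'e function that vanishes to fourth order at the boundary.
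\end{abstract}

\section{Introduction}

The extreme eigenvalues of random banded matrices undergo a phase transition at bandwidth $b\asymp N^{5/6}$. Sodin \cite{Sod} proved this for periodic bands, in which every row has the same total variance. An ordinary banded matrix lacks this property, because its first and last rows are shorter. This paper concerns the edge of the ordinary ensemble.

\begin{definition}
A real symmetric $N\times N$ matrix $H$ is a \emph{real symmetric banded (RSB) Wigner matrix} of bandwidth $b$ if:
\begin{enumerate}
\item the entries $h_{xy}$, $x\le y$, are independent, and $h_{xy}=0$ for $|x-y|\ge b$;
\item for $|x-y|<b$ we have $\E h_{xy}=0$, $\E h_{xy}^2=1/(2b-1)$, and $\E|h_{xy}|^k\le C_kb^{-k/2}$ for every $k$, with $C_k$ independent of $N$.
\end{enumerate}
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\psi_1,\psi_2,\dots$. We put
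\[
\delta=b/N,\qquad \omega=\pi^2\delta^2/3 .
\]
\end{definition}

For $1\ll b\ll N$ the level density converges to the semi-circle on $[-2,2]$, so the boundary is invisible at leading order \cite{BMP91}. Olver and Swan \cite{OS} detected it in the fourth moment. They argued heuristically that it pushes the eigenvectors of large eigenvalues towards the centre, and they asked whether the transition at $N^{5/6}$ leaves a trace in the global statistics. We show that near the edge the boundary is a leading-order effect, and we compute it.

For $|p|<1$ and $0<t<1$ let
\begin{gather}
E_2(p)=1-24\sum_{n\ge1}\frac{np^n}{1-p^n},\qquad E_4(p)=1+240\sum_{n\ge1}\frac{n^3p^n}{1-p^n},\notag\\
U_p(t)=\frac{3}{\sin^2\pi t}-1+24\sum_{n\ge1}\frac{np^n}{1-p^n}(1-\cos2\pi nt).\label{Up}
\end{gather}
If $p=e^{2\pi i\tau}$, then $\pi^2U_p/3$ is the Weierstrass function $\wp$ of the lattice $\Z+\tau\Z$. Let $p_*$ be the largest zero of $E_4'$ in $(-1,1)$. It exists because $E_4$ vanishes at $-e^{-\pi\sqrt3}$ and $-e^{-\pi/\sqrt3}$, and $E_4'>0$ on $[0,1)$. Define
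\[
\zeta_*=E_4(p_*),\qquad \gamma_*=\Big(\frac{2E_2'(p_*)^2}{E_4''(p_*)}\Big)^{1/3},\qquad
\varphi_*(t)=-\frac{\partial_pU_p(t)|_{p=p_*}}{E_2'(p_*)} .
\]
Summing the series gives $p_*\approx-0.07670$, $\zeta_*\approx-7.196$, $c_*:=-\pi^4\zeta_*/9\approx77.88$ and $\gamma_*\approx0.5685$.

\begin{theorem}\label{T1}
Fix $\varepsilon>0$, and let $H$ be an RSB Wigner matrix with $N^{5/6+\varepsilon}\le b\le N$. Let $\lambda_+\le2$ and $\gamma$ be the numbers, depending only on $N$ and $b$, defined in Section~\ref{model}. Then $\gamma\asymp1$, and for every fixed $j$ the following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] The vector $\big(\gamma N^{2/3}(\lambda_i-\lambda_+)\big)_{i\le j}$ converges in law to the top $j$ points of the GOE Airy process.
\item[(ii)] If $b=o(N)$, then
\[
\lambda_+=2-(c_*+o(1))(b/N)^4,\qquad \gamma\to\gamma_*,
\]
and for every $a\in C[0,1]$,
\[
\sum_xa(x/N)\psi_j(x)^2\to\int_0^1a\,\varphi_*\,dt\quad\text{in probability.}
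\]
\end{enumerate}
\end{theorem}

The shift in (ii) is much larger than the fluctuations in (i). The probability density $\varphi_*$ solves the Lam\'e equation $\varphi''=12\wp\,\varphi$. It vanishes like $t^4$ at the boundary, and $\varphi_*(\frac12)\approx3.06$. For a periodic band the corresponding edge, constant and profile are $2$, $1$ and $1$.

\begin{theorem}\label{T2}
The local inverse $p(\zeta)$ of $E_4$ with $p(1)=0$ continues analytically to $\C\setminus(-\infty,\zeta_*]$, and has continuous boundary values $p(\xi)$ in the open unit disc from above. Let $H$ be an RSB Wigner matrix with $N^{5/6+\varepsilon}\le b=o(N)$, and put $\xi_i=(\lambda_i-2)/\omega^2$. For $h\in C_c(\mathbb R)$ and $a\in C[0,1]$,
\[
\frac1{N\omega^3}\sum_{i,x}h(\xi_i)\,a(x/N)\,\psi_i(x)^2\to\frac1\pi\int_{-\infty}^{\zeta_*}\!\int_0^1h(\xi)\,a(t)\Im U_{p(\xi)}(t)\,dt\,d\xi
\]
in probability. In particular, the rescaled level density at the edge is
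\[
\varrho(\xi)=-\frac1\pi\Im E_2(p(\xi)),\qquad E_4(p(\xi))=\xi .
\]
If $n\omega^2\to\theta\in(0,\infty)$, then in probability
\[
\frac{\tr(H/2)^{2n}}{2N\omega^3}\to\int_{-\infty}^{\zeta_*}e^{\theta\xi}\varrho(\xi)\,d\xi .
\]
\end{theorem}

This window holds of order $b^6/N^5$ eigenvalues, so it empties exactly at Sodin's threshold. In this sense the exponent $5/6$ is visible in the level density: it appears in moments of order $(N/b)^4$. Neither theorem holds with a smaller exponent (Remark~\ref{sharp}). We prove Theorem~\ref{T2} in Section~\ref{local} and Theorem~\ref{T1} in Section~\ref{airy}.

\section{Previous Results}

\subsection{Edge statistics}
Sodin's theorem treats periodic bands with random signs or phases. Liu and Zou \cite{LZ1,LZ2} extended the method to higher dimensions and to general profiles and entries. Yang and Yin \cite{YaY} proved delocalisation near the edge for periodic block bands. These works assume a doubly stochastic variance profile. In particular, the non-periodic example in \cite{LZ2} is reflected at the boundary in order to keep this property.

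Profiles that are not stochastic were studied by Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK1,AEK2}, whose local law covers $b\asymp N$. The edge universality theorem of \cite{AEKS} needs all variances to be of order $1/N$, which excludes bands. We know of no earlier limit law for the largest eigenvalue of the ensemble in Definition~1 with $b=o(N)$. For the bulk transition at $\sqrt N$, see \cite{YY,ER,Dr}.

\subsection{Trees between two walls}
The limiting moments of a banded matrix count plane trees embedded in an interval. For trees with steps $\pm1$, Bouttier, Di Francesco and Guitter \cite{BDG} solved the counting problem in theta functions. They found the radius of convergence as an extremum in the nome, and derived a Weierstrass scaling limit in the range corresponding to real spectral parameters $z>2$. The appearance of $\wp$ is therefore due to them. We have no exact solution for our profile, and we need both $z<2$ and complex $z$.

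\subsection{Methods}
Our local law uses the equation for $|G_{xy}|^2$ of Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY}, and high-moment cumulant expansions as in \cite{HKR}. It rests on the observation that, at the edge, the resolvent entries are smaller than the stability gap precisely when $b\gg N^{5/6}$.

The idea of identifying the Airy process by its loop equations is due to Bourgade and Huang \cite{BH}; see also \cite{HP}. We include a short proof of the form of uniqueness that we need. Moment bounds are extracted from the loop equations following Bourgade, Mody and Pain \cite{BMP}.

\section{Matrix Model}\label{model}

Vectors are multiplied entrywise and identified with diagonal matrices, and $\av y=N^{-1}\sum_xy_x$. Let $P$ be the convolution on $\Z$ with the uniform distribution on $\{|j|<b\}$. The variance profile $S=(\E h_{xy}^2)$ is its restriction to $[N]=\{1,\dots,N\}$. Throughout, $b\to\infty$. By passing to subsequences we may assume that either $\delta\to0$ or $\delta$ is bounded below.

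The Fourier transform of $P$ satisfies $1-|\hat P(\theta)|\ge c\min(1,b^2\theta^2)$ on $[-\pi,\pi]$. It follows that
\begin{equation}\label{heat}
(S^n)_{xy}\le\frac{C}{b\sqrt n},\qquad \|S\|\le1-c\delta^2 .
\end{equation}
For the second bound, note that a vector supported on $N$ sites has at most a fraction $1/\pi$ of its Fourier mass in $|\theta|\le1/N$.

By \cite[Theorem 2.1]{AEK1}, the equation
\begin{equation}\label{qve}
1/q+Sq=z
\end{equation}
has a unique solution with $\Im q<0$ for $\Im z>0$. It has the form $q_x(z)=\int\rho_x(d\lambda)/(z-\lambda)$, with symmetric probability measures $\rho_x$ on $[-2,2]$. We define
\[
\lambda_+=\max\textstyle\bigcup_x\operatorname{supp}\rho_x .
\]
Put $m_x=\int|z-\lambda|^{-2}\rho_x(d\lambda)$. The imaginary part of \eqref{qve} reads $m=|q|^2(1+Sm)$. The Schur test with the vector $m/|q|$ gives
\begin{equation}\label{schur}
\big\||q|S|q|\big\|\le1-\min_x|q_x|^2/m_x .
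\end{equation}
Since $zq=1+qSq$, we get $\av{|q|}\le2/|z|$. Hence $r=\lim_{z\downarrow\lambda_+}q(z)=:q(\lambda_+)$ is finite, and $r\ge\frac12$ by \eqref{qve}.

The matrix $F=rSr$ has norm $1$. Otherwise the implicit function theorem would continue $q$ through $\lambda_+$ as a real analytic function. Let $f>0$ be the Perron vector of $F$, with $\av{f^2}=1$, and define
\begin{equation}\label{defs}
\gamma=\frac{\av{rf}}{\av{f^3}^{1/3}},\qquad \phi=\frac{rf}{\av{rf}} .
\end{equation}
Then $\av\phi=1$, $S\phi=\phi/r^2$ and $\av{\phi^3/r^3}=\gamma^{-3}$.

\begin{lemma}\label{green}
Let $A=dSd$ with $0<d\le1+C\delta^2$, and let $\Gamma\ge\delta^{-2}$.
\begin{enumerate}
\item[(a)] An eigenvector $y$ of $A$ with eigenvalue at least $1-\delta^2/2$ and $\av{y^2}=1$ satisfies $\|y\|_\infty\le C$.
\item[(b)] If $\|A\|\le1-1/\Gamma$, then $R=(1-A)^{-1}$ satisfies $|R_{xy}-\delta_{xy}|\le C\Gamma/N$.
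\item[(c)] If $1$ is a simple eigenvalue of $A$ and all others are at most $1-1/\Gamma$, the same bound holds for the pseudo-inverse $R$ of $1-A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n=\lceil\delta^{-2}\rceil$. Entrywise, $A^k\le CS^k$ for $k\le2n$. So \eqref{heat} gives $(A^{2n})_{xx}\le C/N$, which proves (a). It also gives $\sum_{1\le k<2n}(A^k)_{xy}\le C/(N\delta^2)$.

For (b), write $R=\sum_{k<2n}A^k+A^nRA^n$. The entries of the last term are at most $\|R\|\max_x(A^{2n})_{xx}$. For (c), subtract the spectral projection from each $A^k$ in this identity and use (a).
\end{proof}

\section{The boundary effect on the level density}\label{det}

This section is deterministic and uses only $b\to\infty$. Put $\zeta_N=(\lambda_+-2)/\omega^2\le0$ and
\[
\mathcal U_N(t,\zeta)=\omega^{-1}\big(1-q_{\lceil Nt\rceil}(2+\omega^2\zeta)\big),\qquad \zeta\in\C\setminus(-\infty,\zeta_N).
\]
Other vectors are identified with step functions on $(0,1)$ in the same way.

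\begin{proposition}\label{P1}
\begin{enumerate}
\item[(a)] We have $r\le1+C\delta^2$, $f\le C$ and $\gamma\asymp1$. The second eigenvalue of $F$ is at most $1-c\delta^2$.
\item[(b)] For some $c_1>0$ and all $k\notin(-\infty,0)$ with $|k|\le c_1\delta^4$,
\[
q(\lambda_++k)=r-\gamma^{3/2}\phi\sqrt k+O(|k|/\delta^2)\quad\text{in }\ell^\infty .
\]
\item[(c)] If $\delta\to0$, then $\zeta_N\to\zeta_*$, $\gamma\to\gamma_*$, and $\phi\to\varphi_*$ in $L^2$. The function $p(\zeta)$ has the properties stated in Theorem~\ref{T2}, and for $\zeta\notin(-\infty,\zeta_*]$,
\[
\mathcal U_N(\cdot,\zeta)-\mathcal U_N(\cdot,0)\to U_{p(\zeta)}-U_{p(0)}\quad\text{in }L^2(0,1).
\]
\end{enumerate}
\end{proposition}

We begin with two lemmas for the case $\delta\to0$. Put $u=1-q$ on $[N]$ and $u=1$ elsewhere. Since $1/q=1+u+u^2/q$, equation \eqref{qve} becomes
\begin{equation}\label{ueq}
(P-1)u=u^2/q+2-z\quad\text{on }[N].
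\end{equation}

\begin{lemma}\label{window}
Let $\delta\to0$. Then $\mathcal U_N(t,0)\asymp(\delta+\min(t,1-t))^{-2}$. For each $K$ and large $N$, we have $|\mathcal U_N(t,\zeta)-\mathcal U_N(t,0)|\le C_K$ for all $t$ and all $\zeta\notin(-\infty,\zeta_N)$ with $|\zeta|\le K$.
\end{lemma}
\begin{proof}
For $z>2$, $q(z)$ is the increasing limit of the iteration $y\mapsto1/(z-Sy)$ started at $0$. Hence $\hat q=q(2)$ lies below every positive vector $y$ with $1/y+Sy\le2$. In particular $\frac12\le\hat q\le1$.

Let $\ell(x)=\frac12b^2(x+2b)^{-2}$. The variance of $P$ is $b(b-1)/3$ and $\ell''''>0$. So on $[N]$,
\[
(P-1)\ell\ge\tfrac16b(b-1)\ell''=2(1-1/b)\ell^2\ge\ell^2/(1-\ell).
\]
Thus $y=1-\ell$ satisfies $1/y+Sy\le2$, and $1-\hat q\ge\ell$. The same holds for the reflection of $\ell$.

For the upper bound, $L=32\ell$ satisfies $(P-1)L\le L^2$ on $[N]$, by Taylor's theorem. So $\bar u(x)=L(x)+L(N+1-x)$ satisfies $(P-1)\bar u\le\bar u^2$ there. Also $\bar u\ge1$ at the sites outside $[N]$ within distance $b$ of it. At $z=2$, \eqref{ueq} gives $(P-1)u\ge u^2$. Hence $u-\bar u$ has no positive maximum, and the first claim follows.

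Now let $z=2-\kappa$ with $|\kappa|\le K\omega^2$, and put $d=q(z)-\hat q$. By \eqref{qve},
\begin{equation}\label{deq}
d=q\hat q(\kappa+Sd)=\hat q^2(\kappa+Sd)+d^2/q .
\end{equation}
Let $h=|q\hat q|^{1/2}$. By Cauchy--Schwarz, \eqref{schur} and \eqref{heat},
\[
\|hSh\|\le\big\||q|S|q|\big\|^{1/2}\|\hat qS\hat q\|^{1/2}\le1-c\delta^2 .
\]
The first form of \eqref{deq} gives $\|d/h\|_2\le C\delta^{-2}|\kappa|\,\|h\|_2$. Since $\av{h^2}\le\av{|q|}\le C$, we obtain $\av{|d|^2/|q|}\le C_K\delta^4$.

The second form gives $(1-S)|d|\le|\kappa|+|d|^2/|q|$. By Lemma~\ref{green}(b), the entries of $S(1-S)^{-1}$ are at most $C/(N\delta^2)$. Hence $S|d|\le C_K\delta^2$. Finally, $1/q=1/\hat q-\kappa-Sd$ gives $|d|\le C_K\delta^2$.
\end{proof}

\begin{lemma}\label{compact}
Let $\delta\to0$.
\begin{enumerate}
\item[(a)] Suppose that $y_N$ and $\omega^{-1}(P-1)y_N$ are uniformly bounded on compact subsets of $(0,1)$. Then a subsequence of $y_N$ converges in $L^2_{\rm loc}$ to some $y$, and along it $\omega^{-1}(P-1)y_N\to y''/(2\pi^2)$ as distributions.
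\item[(b)] If $\zeta_N'\to\zeta$ with $\zeta_N'\notin(-\infty,\zeta_N)$, then a subsequence of $\mathcal U_N(\cdot,\zeta_N')$ converges in $L^2_{\rm loc}$ to some $U_p$ with $E_4(p)=\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a smooth cutoff $\chi$ supported in $(0,1)$, and $y=y_N$,
\[
(\chi y)^*(1-P)\chi y=\Re\sum_x\chi_x^2\bar y_x((1-P)y)_x+\tfrac12\sum_{x,x'}P_{xx'}(\chi_x-\chi_{x'})^2\Re(\bar y_xy_{x'})=O(N\delta^2).
\]
So for fixed $M$, the Fourier mass of $\chi y_N$ on $|\theta|\ge M/N$ is $O(N/M^2)$. The Kolmogorov--Riesz criterion gives compactness. The second assertion follows by Taylor expansion of a test function, since $\delta^2/6=\omega/(2\pi^2)$.

(b) By \eqref{ueq}, Lemma~\ref{window} and (a), a subsequence converges to a solution of
\[
U''=2\pi^2(U^2-\zeta)
\]
on $(0,1)$ that blows up at both ends. Then $\wp=\pi^2U/3$ satisfies $\wp'^2=4\wp^3-g_2\wp-g_3$, with $g_2=4\pi^4\zeta/3$ and some $g_3$. So it is a translate of a possibly degenerate Weierstrass function. It has poles at $0$ and $1$ and none between, so its group of poles is $\Z+\tau\Z$ or $\Z$. Hence $U=U_p$, with $p=0$ in the second case. The classical formula $g_2=4\pi^4E_4(p)/3$ completes the proof.
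\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
\emph{Step 1: the limit off the spectrum.} Let $\delta\to0$. By Lemmas~\ref{window} and~\ref{compact} and Vitali's theorem, we may pass to a subsequence along which $\zeta_N\to\zeta_\infty\in[-\infty,0]$, $\mathcal U_N(\cdot,0)$ converges in $L^2_{\rm loc}$, and $\mathcal U_N(\cdot,\zeta)-\mathcal U_N(\cdot,0)$ converges in $L^2$, locally uniformly in $\zeta\notin(-\infty,\zeta_\infty]$. The limit of $\mathcal U_N(\cdot,\zeta)$ is some $U_{p(\zeta)}$ with $E_4(p(\zeta))=\zeta$. By \eqref{Up},
\begin{equation}\label{cos}
\int_0^1(U_p-U_0)\cos2\pi nt\,dt=-\frac{12np^n}{1-p^n}.
\end{equation}
Taking $n=1$ shows that $p(\zeta)$ is analytic, and real for real $\zeta$.

We have $U_{p(1)}\ge0$, because $q(z)\le1$ for $z\ge2$. The difference $V=U_{p(1)}-U_0$ vanishes at $0$ and $1$ and solves $V''=2\pi^2(U_{p(1)}+U_0)V$. Since $U_0>0$, we get $V=0$, that is, $p(1)=0$. As $E_4'(p)p'=1$, the image of $(\zeta_\infty,\infty)$ lies in $(p_*,1)$. Therefore $\zeta_\infty\ge\zeta_*$.

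Lemma~\ref{window} and \eqref{cos} give $n|p(\zeta)|^n\le C_K$ for all $n$ and $|\zeta|\le K$. So $|p(\zeta)|\le1-c_K$. The cluster set of $p$ at a real point $\xi$, approached from above, is connected and lies in the discrete set $E_4^{-1}(\xi)$. Thus $p$ has continuous boundary values.

\emph{Step 2: part (a) when $\delta\to0$.} Since $\zeta_N$ is bounded, Lemma~\ref{window} gives $r\le1+C\delta^2$. Lemma~\ref{green}(a) gives $f\le C$. Hence $\av f\ge c$ and $\gamma\asymp1$.

Pass to a subsequence with $\mathcal U_N(\cdot,\zeta_N)\to U_{p_\infty}$. Let $e$ be a normalised eigenvector of $F$ with eigenvalue $\nu=1-o(\delta^2)$. It is bounded, and $y=re$ satisfies $(P-1)y=(\nu r^{-2}-1)y$. By Lemma~\ref{compact}(a), a subsequence of $e$ converges in $L^2(0,1)$ to a bounded solution of
\[
y''=4\pi^2U_{p_\infty}y .
\]
The coefficient is asymptotic to $12/t^2$ at $0$, so the indicial exponents are $4$ and $-3$. The bounded solutions thus form a space of dimension at most one. Two orthogonal eigenvectors of this kind are therefore impossible, which proves the gap. We also see that $\phi$ converges in $L^2$ along a subsequence.

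\emph{Step 3: part (a) when $\delta\ge\delta_0>0$.} We follow an argument from \cite{AEK1}. Since $Sr\ge\frac14$ and $\|F\|=1$, we have $\av{r^2}\le16$. Then \eqref{qve} gives $|1/r_x-1/r_y|\le C(|x-y|/N)^{1/2}$. Hence
\[
16\ge\frac1N\sum_y\Big(r_x^{-1}+C(|x-y|/N)^{1/2}\Big)^{-2}.
\]
As $\int_0dt/t$ diverges, this forces $r_x\le C$. Again $f\le C$ and $\gamma\asymp1$. For some fixed $L$, all entries of $F^L$ are at least $c/N$. So $F^L-c'ff^\top/N$ has nonnegative entries and Perron eigenvalue $1-c'$, which gives the gap.

\emph{Step 4: part (b).} Write $q(\lambda_++k)=r(1+e)$. Then
\[
(1-F)e=\frac{e^2}{1+e}-kr .
\]
Let $\alpha=\av{fe}$ and $X=\|e\|_\infty$. Suppose that $X\le c_0\delta^2$, with $c_0$ small. Apply Lemma~\ref{green}(c), and also pair the equation with $f$. This gives
\[
e=\alpha f+O\big(\delta^{-2}(X^2+|k|)\big),\qquad
\alpha^2\av{f^3}=k\av{rf}+O\big(\delta^{-2}X(X^2+|k|)\big).
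\]
For $|k|\le\delta^4$ these imply $X\le C\sqrt{|k|}$. Choose $c_1$ with $C\sqrt{c_1}<c_0/2$. Now $X\to0$ as $k\downarrow0$, and the slit disc is connected. So $X\le C\sqrt{|k|}$ throughout $|k|\le c_1\delta^4$.

The two displayed relations now give (b). The sign of the root is fixed by $e<0$ for $k>0$.

\emph{Step 5: the constants.} Let $\delta\to0$, and take a further subsequence with $\gamma\to\gamma_\infty$ and $\phi\to\phi_\infty$, so that $\int\phi_\infty=1$. By (b),
\[
U_{p(\zeta)}-U_{p_\infty}=\gamma_\infty^{3/2}\phi_\infty\sqrt{\zeta-\zeta_\infty}+O(\zeta-\zeta_\infty)\qquad(\zeta\downarrow\zeta_\infty).
\]
Together with \eqref{cos}, this gives $|p(\zeta)-p_\infty|\asymp\sqrt{\zeta-\zeta_\infty}$. So $p_\infty\in[p_*,1)$ is a nondegenerate critical point of $E_4$. Hence $p_\infty=p_*$, $\zeta_\infty=\zeta_*$, and
\[
\gamma_\infty^{3/2}\phi_\infty=\big(2/E_4''(p_*)\big)^{1/2}\,\partial_pU_p|_{p=p_*}.
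\]
Since $\int_0^1(U_p-U_0)\,dt=1-E_2(p)$, integration gives $\gamma_\infty=\gamma_*$ and $\phi_\infty=\varphi_*$. The limits do not depend on the subsequence, so (c) follows.
\end{proof}

\section{A local law at the edge}\label{local}

From now on $b\ge N^{5/6+\varepsilon}$, and we may assume $\varepsilon\le\frac1{12}$. \emph{With high probability} means with probability at least $1-N^{-D}$, for every $D$ and all large $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\sigma>0$ we have $|X|\le N^\sigma Y$ with high probability. A bound holds \emph{on an event} if it holds after multiplication by its indicator.

Let $G=(z-H)^{-1}$ and $g_x=G_{xx}$. We compare $G$ with a reference vector $\mu=q(z_0)$, where $z_0$ is either $z$ or $\lambda_+$. Let $\Phi$ be deterministic with $b^{-1/2}\le\Phi\le N^{-c}$, and assume
\[
|z|\le C,\qquad |\Im z|\ge N^{-10},\qquad |z-z_0|\le\Phi^2,\qquad |\mu_x|\asymp1 .
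\]
Define
\[
\Lambda=\max_{x,y}|G_{xy}-\mu_x\delta_{xy}|,\qquad v=S(g-\mu),\qquad T_{xy}=\sum_{u,u'}S_{xu}|G_{uu'}|^2S_{u'y}.
\]
With $D_{xy}=(HG)_{xy}-(Sg)_xG_{xy}$ we have the exact identity
\begin{equation}\label{id}
G_{xy}=\mu_x\delta_{xy}+\mu_xD_{xy}+\mu_x(v_x+z_0-z)G_{xy}.
\end{equation}

\begin{lemma}\label{entry}
On the event $\Lambda\le N^{-c}$, for any fixed $c>0$,
\[
\Lambda\prec b^{-1/2}+|z-z_0|+\|v\|_\infty+\max T_{xy}^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $G^{(x)}$ be the resolvent with row and column $x$ removed. On the event, $G^{(x)}_{uu'}=G_{uu'}+O(\Lambda^2)$ for $u,u'\ne x$. Schur's formula gives, for $y\ne x$,
\[
G_{xy}=g_x\sum_{u\ne x}h_{xu}G^{(x)}_{uy},\qquad \frac1{g_x}=z-h_{xx}-\sum_{u,u'\ne x}h_{xu}G^{(x)}_{uu'}h_{u'x}.
\]
Put $t_{xy}=\sum_uS_{xu}|G_{uy}|^2$. The large deviation bounds for linear and quadratic forms \cite[Appendix B]{EKYY} yield
\[
|G_{xy}|^2\prec t_{xy}+\Lambda^4\quad(x\ne y),\qquad
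\frac1{g_x}=z-(Sg)_x+O_\prec\big(T_{xx}^{1/2}+\Lambda^2+b^{-1/2}\big).
\]
Averaging the first bound over $y$ against a row of $S$ gives $\max t\prec\max T+\Lambda^4+1/b$. Compare the second with $1/\mu=z_0-S\mu$, and absorb the term $\Lambda^2$.
\end{proof}

Call a deterministic vector $a$ \emph{spread} if $\|a\|_1\le C$ and $\|a\|_\infty\le C\Phi^2$. The rows of $S$ are spread. Primes refer to a second pair $(z',z_0')$ satisfying the same assumptions.

\begin{lemma}\label{avg}
Let $\Gamma\ge1$ and $\Gamma\Phi\le1$. Let $a,a'$ be spread, and let $\|\tilde a\|_1\le C\Gamma$. On the event $\Lambda,\Lambda'\le\Phi$:
\begin{enumerate}
\item[(a)] if $a=\tilde a-S(\mu^2\tilde a)$, then $\sum_xa_x(g_x-\mu_x)\prec\Phi(\Gamma\Phi)^{1/2}$;
\item[(b)] if $a=\tilde a-S(\mu\mu'\tilde a)$, then $\sum_{x,y}a_xa'_yG_{xy}G'_{xy}\prec\|\tilde a\|_\infty+\Phi^2(\Gamma\Phi)^{1/2}$.
\end{enumerate}
\end{lemma}
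The proof is a cumulant expansion, and is given in the appendix.

Fix $K\ge20$ and $0<\sigma<\varepsilon$. Let $\mathcal D$ be the set of $z=\lambda_++k$ such that $N^{-2/3+\sigma}\le|k|\le K$, $\Im k\ge N^{-10}$, and
\[
\text{either }\Re k\ge0\quad\text{or}\quad|k|\le K\min(\delta^4,\Im k).
\]

\begin{proposition}\label{P2}
Let $\beta=\min(|k|,\delta^4)^{1/2}$ and $\Psi=(N\beta)^{-1/2}$. Simultaneously for all $z\in\mathcal D$,
\[
\max_{x,y}|G_{xy}-q_x(z)\delta_{xy}|\prec\Psi .
\]
If $z\in\mathcal D$ and $|k|\le K\delta^4$, then $\|q(z)-r\|_\infty\le C\sqrt{|k|}$. With probability tending to one, $\lambda_1\le\lambda_++N^{-2/3+\sigma}$.
\end{proposition}
\begin{proof}
Let $\kappa=c_1\beta^2$. For $\lambda\le\lambda_+$ we have $|z-\lambda|\ge c(\lambda_++\kappa-\lambda)$. So Proposition~\ref{P1}(b) gives
\[
m_x\le C\int\frac{\rho_x(d\lambda)}{(\lambda_++\kappa-\lambda)^2}\le C\,\frac{r_x-q_x(\lambda_++\kappa)}{\kappa}\le\frac C\beta .
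\]
In the same way $|q(z)-q(\lambda_++\kappa)|\le C|k|/\beta$, which proves the bound on $q-r$. If $\Re k\ge0$, then $|q|\le r$. Hence $c\le|q|\le1+C\delta^2$ on $\mathcal D$, the lower bound coming from \eqref{qve}.

By \eqref{schur}, Lemma~\ref{green}(b) applies to $A=|q|S|q|$ with $\Gamma=C/\beta$. Let $a$ be a row of $S$. The vector
\[
\tilde a=(1-S|q|^2)^{-1}a=|q|^{-1}(1-A)^{-1}|q|a
\]
satisfies $\|\tilde a\|_1\le C\Gamma$ and $\|\tilde a\|_\infty\le C\Psi^2$. By the Neumann series, it dominates $(1-Sq^2)^{-1}a$ entrywise.

Note that $\Psi\ge b^{-1/2}$. The assumption on $b$ gives $\beta\ge N^{-1/3+\sigma/2}$, and so
\[
\Gamma\Psi\le C(N\beta^3)^{-1/2}\le CN^{-3\sigma/4}.
\]
Take $\Phi=N^{\sigma/20}\Psi$, $z_0=z$ and $z'=z_0'=\bar z$. Lemma~\ref{avg} bounds $v$ and $T$ on the event $\Lambda\le\Phi$. Lemma~\ref{entry} then gives, on that event,
\[
\Lambda\prec\Psi+\Phi(\Gamma\Phi)^{1/4}\prec\Psi .
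\]
The functions $G$ and $q$ are $N^{20}$-Lipschitz on $\mathcal D$. So a union bound over a fine grid shows that, with high probability, $\Lambda/\Phi$ avoids $[\frac12,\frac34]$ on the connected set $\mathcal D$.

At $z=\lambda_++10i$ all resolvents have norm at most $\frac1{10}$. There, Schur's formula gives $g-q=gq(v+O_\prec(b^{-1/2}))$ and $G_{xy}\prec b^{-1/2}$ for $x\ne y$. As $|gq|\le\frac1{100}$, we get $\Lambda\prec b^{-1/2}$. By continuity, $\Lambda\le\Phi$ on all of $\mathcal D$ with high probability. Hence $\Lambda\prec\Psi$.

An eigenvalue $\lambda\in[\lambda_++N^{-2/3+\sigma},10]$ would give $|\tr G(\lambda+iN^{-10})|\ge N^{10}$, contradicting this bound. Finally, $\|H\|\le10$ with probability tending to one, by the norm bound of \cite{BvH} applied after truncating the entries at $b^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The assertions about $p(\zeta)$ are part of Proposition~\ref{P1}. We may assume $a\ge0$. Fix $\zeta$ with $\Im\zeta>0$. Then $z=2+\omega^2\zeta$ lies in $\mathcal D$ for suitable $K$, and $\Psi\le CN^{-3\varepsilon}\omega$. Propositions~\ref{P1}(c) and~\ref{P2} give, in probability,
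\[
\frac1{N\omega^3}\sum_{i,x}\frac{a(x/N)\psi_i(x)^2\Im\zeta}{|\zeta-\xi_i|^2}
=-\frac1{N\omega}\sum_xa(x/N)\Im g_x(z)\to\int_0^1a\Im U_{p(\zeta)}\,dt .
\]
Convergence of Poisson integrals implies vague convergence of the measures. The right side is continuous up to the real axis, so Stieltjes inversion identifies the limit. For $a=1$, use $\int\Im U_p\,dt=-\Im E_2(p)$.

The case $a=1$, $\zeta=i$ shows that $(N\omega^3)^{-1}\sum_i(1+\xi_i^2)^{-1}$ is bounded in probability. Also $\xi_1<0$ with probability tending to one. For $\lambda_i\ge0$ we have $(\lambda_i/2)^{2n}\le e^{n\omega^2\xi_i}$, and the left side is asymptotic to $e^{\theta\xi_i}$ for bounded $\xi_i$. So the positive eigenvalues contribute half of the stated limit. Applying this to $-H$ gives the other half.
\end{proof}

\section{The extreme eigenvalues and eigenvectors}\label{airy}

Let $\sigma>0$ be small compared with $\varepsilon$. Consider
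\[
z=\lambda_++k,\qquad k=\frac{w}{\gamma N^{2/3}},\qquad |\Im w|\ge\tfrac12,\qquad |w|\le2N^\sigma .
\]
We now use the reference $\mu=r$, and put $\Phi=N^{-1/3+2\sigma}$.

We claim that $\Lambda\le\Phi$ for all such $z$, with high probability. By conjugation, assume $\Im z>0$. At $z_1=\Re z+i\eta_1$, with $\eta_1=CN^{-2/3+\sigma}$, Proposition~\ref{P2} gives $\Lambda\prec N^{-1/3+\sigma/2}$. The same bound holds for $\Im g(z_1)$, since $r$ is real. With $\eta=\Im z$, we have $|\partial_\eta G_{xy}|\le\max_u|\Im g_u|/\eta$, and $\eta|\Im g_u|$ increases with $\eta$. Integrating from $\eta$ to $\eta_1$ loses a factor $C\eta_1/\eta\le CN^\sigma$, and the claim follows.

\begin{lemma}\label{que}
Let $\mathfrak m=\av{g-r}$. Let $a,a'$ have $\ell^1$ norm $O(1)$ and $\ell^\infty$ norm $O(N^{-3/4})$. Simultaneously for all $z,z'$ as above,
\begin{align}
\sum_xa_x(g_x-r_x)&=(a\cdot\phi)\,\mathfrak m+O_\prec(N^{-1/3-\varepsilon+3\sigma}),\label{Q1}\\
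\sum_{x,y}a_xa'_yG_{xy}G'_{xy}&=(a\cdot\phi)(a'\cdot\phi)\frac{\tr GG'}{N^2}+O_\prec(N^{-2/3-\varepsilon+5\sigma}).\label{Q2}
\end{align}
\end{lemma}
\begin{proof}
Suppose first that $a\cdot\phi=0$, so that $ra\perp f$. Let $R$ be the pseudo-inverse of $1-F$. Then $\tilde a=r^{-1}R(ra)$ solves $a=\tilde a-S(r^2\tilde a)$. By Proposition~\ref{P1}(a) and Lemma~\ref{green}(c),
\[
\|\tilde a\|_1\le C\delta^{-2},\qquad \|\tilde a\|_\infty\le CN^{-3/4}+\frac C{N\delta^2}\le CN^{-2/3-\varepsilon}.
\]
Apply Lemma~\ref{avg} with $\Gamma=\delta^{-2}$, for which $\Gamma\Phi\le N^{-2\varepsilon+2\sigma}$. In general, subtract the constant vector $(a\cdot\phi)/N$ from $a$. For \eqref{Q2}, then do the same for $a'$. A grid argument makes the bounds simultaneous.
\end{proof}

Put $\chi_i=\gamma N^{2/3}(\lambda_i-\lambda_+)$ and
\[
s(w)=-\gamma^{-1}N^{1/3}\mathfrak m=\sum_i\frac1{\chi_i-w}+\text{a real constant}.
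\]
For an analytic function $h$, let
\[
\mathcal Qh(w,w')=\partial_{w'}\frac{h(w)-h(w')}{w-w'} .
\]

\begin{lemma}\label{loop}
Fix $n\ge0$, and let $\sigma$ be small enough in terms of $n$ and $\varepsilon$. Uniformly for $w,w_1,\dots,w_n$ of modulus at most $N^\sigma$ and at distance at least $1$ from $\mathbb R$,
\begin{equation}\label{LE}
\E\Big[\big(s(w)^2-w+s'(w)\big)\prod_js(w_j)+2\sum_j\mathcal Qs(w,w_j)\prod_{i\ne j}s(w_i)\Big]=O(N^{-\varepsilon/2}).
\end{equation}
\end{lemma}
\begin{proof}
Write $\approx$ for equality up to $O_\prec(N^{-2/3-\varepsilon+C_n\sigma})$. Set $y=x$ in \eqref{id}, multiply by $\phi_x/r_x^2$, and average over $x$. Since $S\phi=\phi/r^2$, the terms linear in $g-r$ cancel, leaving
\[
0=\frac1N\sum_x\frac{\phi_x}{r_x}D_{xx}+\av{\phi v(g-r)/r}-k\av{\phi g/r}.
\]
Apply \eqref{Q1} first to $v_x$ and then to the average. This gives $\av{\phi v(g-r)/r}\approx\av{\phi^3/r^3}\mathfrak m^2=\gamma^{-3}\mathfrak m^2$. Therefore
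\begin{equation}\label{a1}
\frac1N\sum_x\frac{\phi_x}{r_x}D_{xx}+\frac{s(w)^2-w}{\gamma N^{2/3}}\approx0 .
\end{equation}

Next consider
\[
B(w,w')=\frac1N\sum_{x,u}\frac{\phi_x}{r_x}S_{xu}G_{xu}G'_{xu}.
\]
Cut $[N]$ into intervals of length $\asymp N^{3/4}$. Apply \eqref{Q2} to each pair of intervals on which $S$ is constant. The other pairs carry a fraction $O(N^{3/4}/b)=O(N^{-1/12})$ of the mass of $S$, and they contain no diagonal entry. So they contribute $O_\prec(N^{-1/12}\Phi^2)$. Hence
\begin{equation}\label{a2}
B(w,w')\approx\av{\phi^3/r^3}\frac{\tr GG'}{N^2}=\frac1{\gamma N^{2/3}}\,\frac{s(w)-s(w')}{w-w'} .
\end{equation}
By Cauchy's estimate, \eqref{a2} may be differentiated in $w'$.

Multiply \eqref{a1} by $\Pi=\prod_js(w_j)\prec N^{2n\sigma}$, take expectations, and apply the cumulant expansion \eqref{cum} to $h_{xu}G_{ux}\Pi$. Let $\partial=\partial/\partial h_{xu}$. For $u\ne x$,
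\[
\partial G_{ux}=g_xg_u+G_{xu}^2,\qquad \partial s(w_j)=2\partial_{w_j}G_{xu}(z_j).
\]
The term $g_xg_u$ cancels against $(Sg)_xg_x$ in $D_{xx}$. The remaining second-cumulant terms give
\[
\E\Big[B(w,w)\Pi+2\sum_j\partial_{w_j}B(w,w_j)\prod_{i\ne j}s(w_i)\Big].
\]

For $l\ge1$, $\partial^ls(w_j)$ is the $w_j$-derivative of a polynomial in entries of $G(z_j)$. That polynomial is within $O_\prec(\Phi)$ of a constant, so $\partial^ls(w_j)\prec\Phi$. Every term of $\partial^2G_{ux}$ with $u\ne x$ contains an off-diagonal entry. So third cumulants contribute $O(b^{-1/2}\Phi N^{C_n\sigma})$. Higher cumulants and the terms $u=x$ contribute $O(b^{-1}N^{C_n\sigma})$. Both are $\approx0$. Now use \eqref{a2} and multiply by $\gamma N^{2/3}$.
\end{proof}

\begin{lemma}\label{unique}
Consider random analytic functions $s$ on $\C\setminus\mathbb R$, with $s(\bar w)=\overline{s(w)}$ and $\Im s\ge0$ on the upper half-plane. Suppose that $s$ satisfies \eqref{LE} with right side zero, for all $n$ and all arguments at distance at least $1$ from $\mathbb R$. Suppose also that, for $y=|\Im w|\ge1$ and all $n\ge1$,
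\begin{equation}\label{mom}
\|s(w)^2-w\|_{L^{2n}}\le C\big(\sqrt{n|w|}/y+n/y^2\big).
\end{equation}
Then the law of $s$ is uniquely determined.
\end{lemma}
The proof is in the appendix.

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\Theta=s(w)^2-w$ and $y=|\Im w|\ge1$. The spectral representation of $s$ gives $|s'(w)|\le|\Im s|/y$. It also bounds $|\mathcal Qs(w,w)|$ and $|\mathcal Qs(w,\bar w)|$ by $|\Im s|/y^2$. By linearity, we may use the test polynomial $\Theta^{n-1}\bar\Theta^n$ in \eqref{LE}. This gives
\begin{equation}\label{rec}
\E|\Theta|^{2n}\le\frac1y\E\big[|\Theta|^{2n-1}|\Im s|\big]+\frac{8n}{y^2}\E\big[|\Theta|^{2n-2}|s||\Im s|\big]+o(1),
\end{equation}
uniformly for $|w|\le N^\sigma$, if $\sigma$ is small in terms of $n$.

Since $|s|^2\le|w|+|\Theta|$, all moments of $s(w)$ are bounded in $N$ for fixed $w$. Functions with $\Im s\ge0$ and $s(i)$ bounded form a normal family, so $s$ is tight for locally uniform convergence. By uniform integrability, every limit satisfies \eqref{LE} and \eqref{rec} without error terms. For a limit, H\"older's inequality in \eqref{rec} gives
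\[
\|\Theta\|_{2n}\le C\sqrt n\,\|s\|_{2n}/y,\qquad \|s\|_{2n}^2\le|w|+\|\Theta\|_{2n}.
\]
This implies \eqref{mom}. By Lemma~\ref{unique}, $s$ converges in law, and the limit does not depend on the ensemble or on $b$. So the same is true of the point process $\sum_i\delta_{\chi_i}$, in the vague topology.

Take $b=N$ and Gaussian entries. Then $f=1$ and $\gamma=r=2/\lambda_+$, and $\gamma H$ is a Wigner matrix with variance $1/N$. By Soshnikov's theorem \cite{Sos}, the common limit is the GOE Airy process.

It remains to exclude an eigenvalue escaping to $+\infty$. Let $w=x+i$ with $1\le x\le N^\sigma-1$. We have $\min_\pm|s\mp\sqrt w|\le|\Theta|/\sqrt x$. Hence
\[
\Im s\le\frac{1+|\Theta|}{\sqrt x},\qquad |s|\le2\sqrt x+\frac{|\Theta|}{\sqrt x}.
\]
Then \eqref{rec} with $n=2$ gives $\E|\Theta|^4\le C$ for all $x\ge x_0$. A point $\chi_i\in[x,x+1]$ forces $\Im s\ge\frac12$, so it occurs with probability at most $Cx^{-2}$. Sum over integers $x$, and use the bound on $\lambda_1$ in Proposition~\ref{P2} with $\sigma/2$ in place of $\sigma$. Thus $\chi_1$ is tight from above, and (i) follows.

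The limits of $\lambda_+$ and $\gamma$ in (ii) are in Proposition~\ref{P1}(c). For the eigenvectors, let $A$ be diagonal with entries $A_x=a(x/N)-\av{a\phi}$. By (i), with probability tending to one, $z=\lambda_j+i\eta$ with $\eta=(\gamma N^{2/3})^{-1}$ lies in the range of Lemma~\ref{que}. Since $\av{A\phi}=0$, applying \eqref{Q2} to $z$ and $\bar z$ gives, on that event,
\[
(\psi_j^\top A\psi_j)^2\le\eta^2\tr(\Im G\,A\,\Im G\,A)\prec\eta^2N^2N^{-2/3-\varepsilon+5\sigma}=O(N^{-\varepsilon+5\sigma}).
\]
Finally, $\av{a\phi}\to\int a\varphi_*$.
\end{proof}

\begin{remark}\label{sharp}
The exponent $5/6$ cannot be lowered in either theorem. If $b=o(N^{5/6})$, then $N\omega^3\to0$. A single eigenvalue in the window then has diverging weight, so Theorem~\ref{T2} fails.

Suppose that Theorem~\ref{T1}(i) held for all $b\ge N^\alpha$, with some $\alpha<5/6$. Apply it to matrices of size $N_0=\lfloor b^{6/5}\rfloor$. For these, Proposition~\ref{P1} gives $\lambda_+=2-O(b^{-4/5})$ and $\gamma\asymp1$. So $\lambda_1>2+b^{-4/5}$ with probability bounded below. A matrix with $b=\lceil N^\alpha\rceil$ contains a growing number of independent principal submatrices of this kind. By interlacing, its largest eigenvalue exceeds $2+b^{-4/5}$ with probability tending to one. This contradicts (i), because $\lambda_+\le2$ and $N^{-2/3}=o(b^{-4/5})$.
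\end{remark}

\section{Conclusion}
For $b\ge N^{5/6+\varepsilon}$, the free boundary preserves the Airy statistics of the largest eigenvalues. For $b=o(N)$ in this range, it changes their location, their scale, the level density near them and the shape of their eigenvectors, all in a way described by $E_2$ and $E_4$. Three questions remain.
\begin{enumerate}
\item Does Theorem~\ref{T1} hold whenever $b/N^{5/6}\to\infty$, and what is the limiting process at $b\asymp N^{5/6}$?
\item In dimension $d$, the equation for $U$ becomes $\Delta U=c(U^2-\zeta)$ with blow-up at the boundary. Does the least $\zeta$ for which this is solvable locate the edge, for wide enough bands on a general domain?
\item Do the entries of $\sqrt N\psi_j$ become Gaussian with variance $\varphi_*$?
\end{enumerate}

\section{Appendix}

We use the cumulant expansion in the form given in \cite{HKR}. With $\partial=\partial/\partial h_{xu}$ and $X$ smooth,
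\begin{equation}\label{cum}
\E[h_{xu}X]=\sum_{l=1}^L\frac{\kappa_{l+1}}{l!}\E\,\partial^lX+\mathcal R_L,\qquad \kappa_2=S_{xu},\qquad |\kappa_{l+1}|\le C_lS_{xu}b^{-(l-1)/2}.
\end{equation}
Suppose that the derivatives of $X$ are polynomially bounded. Then, for any $\sigma>0$ and up to $O(N^{-D})$, the remainder is at most $C_Lb^{-(L+2)/2}\E\sup|\partial^{L+1}X|$. The supremum is over values $|h_{xu}|\le N^\sigma b^{-1/2}$. If the entries of $G$ are bounded, such a change of $h_{xu}$ moves them by $O(N^\sigma b^{-1/2})$, by the resolvent expansion. So in Lemma~\ref{loop} the remainder is negligible for large $L$.

\begin{proof}[Proof of Lemma~\ref{avg}]
We replace the indicator of the event by a smooth weight. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
\[
\mathcal L=\frac1{N^3}\Big(\sum_xe^{|v_x|^2/\Phi^2}+\sum_{x,y}e^{T_{xy}/\Phi^2}\Big),\qquad
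W_z=e^{-\mathcal L}\prod_{x,y}\chi\Big(\frac{|G_{xy}-\mu_x\delta_{xy}|^2}{\Phi}\Big),
\]
and $W=W_zW_{z'}$. If $\Lambda,\Lambda'\le\Phi$, then $W\ge e^{-2}$.

Let $\mathcal A$ be the event that $\mathcal L,\mathcal L'\le(\log N)^2$ and $\Lambda,\Lambda'\le2\Phi^{1/2}$. Outside $\mathcal A$, the weight and each of its derivatives are $O(N^{-D})$ for every $D$. On $\mathcal A$ we have $v\prec\Phi$ and $T\prec\Phi^2$, so $\Lambda\prec\Phi$ by Lemma~\ref{entry}. The same holds for $\Lambda'$. In particular, on $\mathcal A$ the factors $\chi$ are locally equal to $1$, with high probability. All bounds below are on $\mathcal A$.

For spread $a$ we have $\sum_y|a_y||G_{yx}|^2\prec\Phi^2$. For $l\ge1$, $\partial^lG_{yy'}$ is a sum of products of entries that begin with $G_{yx}$ or $G_{yu}$ and end with $G_{xy'}$ or $G_{uy'}$. By Cauchy--Schwarz, for $l\ge1$,
\begin{equation}\label{der}
\partial^l\sum_ya_yg_y\prec\Phi^2,\qquad \partial^l\sum_{y,y'}a_ya'_{y'}G_{yy'}G'_{yy'}\prec\Phi^3 .
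\end{equation}
These bounds apply to $v$ and $T$, and so $\partial^lW\prec\Phi W$.

To control the remainder in \eqref{cum}, suppose that $H$ with a modified entry lies in $\mathcal A$. Then $H$ itself satisfies the bounds on $v$, $T$ and $\Lambda$ up to factors $N^{C\sigma}$. Lemma~\ref{entry} and the resolvent expansion give the preceding estimates for the modified matrix, with a loss $N^{C\sigma l}$. So the remainder is negligible for small $\sigma$ and large $L$.

In each part, let $Y$ be the quantity to be bounded, and put $Z=Y^{n-1}\bar Y^nW$.

(a) By \eqref{id}, $g_x-\mu_x=\mu_xD_{xx}+\mu_x^2v_x+O_\prec(\Phi^2)$. Hence
\[
Y=\sum_{x,u}\tilde a_x\mu_x(h_{xu}G_{ux}-S_{xu}g_ug_x)+O_\prec(\Gamma\Phi^2).
\]
Expand $\E[YZ]$ by \eqref{cum}. The weights $|\tilde a_x|S_{xu}$ sum to $O(\Gamma)$, and those with $u=x$ sum to $O(\Gamma\Phi^2)$. The part $g_ug_x$ of $\partial G_{ux}$ cancels.

Every other term with $u\ne x$ carries a factor $\Phi$, either from $G_{ux}$ or from $b^{-(l-1)/2}$. If no copy of $Y$ or $\bar Y$ is differentiated, it carries a second such factor. This comes from $\partial W$, from $G_{ux}^2$ when $l=1$, from an off-diagonal entry of $\partial^2G_{ux}$ when $l=2$, or from $b^{-1}$ when $l\ge3$. By \eqref{der},
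\[
\E|Y|^{2n}W\prec\Gamma\Phi^2\,\E|Y|^{2n-1}W+\sum_{j=1}^{2n-1}\Gamma\Phi^{1+2j}\,\E|Y|^{2n-1-j}W+N^{-D}.
\]
Put $B=\Phi(\Gamma\Phi)^{1/2}$. For $j\ge0$, the coefficient of $\E|Y|^{2n-1-j}W$ is at most $B^{j+1}$. Young's inequality gives $\E|Y|^{2n}W\prec B^{2n}$, and Markov's inequality gives (a).

(b) Let $M_{ux}=\sum_ya'_yG_{uy}G'_{xy}$. This quantity and all its derivatives are $O_\prec(\Phi^2)$. Multiply \eqref{id} by $\tilde a_xa'_yG'_{xy}$ and sum, to obtain
\[
Y=\sum_{x,u}\tilde a_x\mu_x\big(h_{xu}M_{ux}-S_{xu}(g_uM_{xx}+\mu'_xM_{uu})\big)+O_\prec(\|\tilde a\|_\infty+\Gamma\Phi^3).
\]
For $u\ne x$,
\[
\partial M_{ux}=g_uM_{xx}+g'_xM_{uu}+(G_{ux}+G'_{ux})M_{ux}=g_uM_{xx}+\mu'_xM_{uu}+O_\prec(\Phi^3).
\]
The main terms therefore cancel in the expansion of $\E[YZ]$. Higher cumulants and derivatives of $W$ each gain a factor $\Phi$. By \eqref{der},
\[
\E|Y|^{2n}W\prec(\|\tilde a\|_\infty+\Gamma\Phi^3)\,\E|Y|^{2n-1}W+\sum_{j=1}^{2n-1}\Gamma\Phi^{2+3j}\,\E|Y|^{2n-1-j}W+N^{-D}.
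\]
We conclude as in (a), with $B=\|\tilde a\|_\infty+\Phi^2(\Gamma\Phi)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{unique}]
Let $\Delta(w)=s(w)-\sqrt w$, with the principal root, and $M_n=\E\prod_{j\le n}\Delta(w_j)$. The loop equations become
\begin{align*}
-2\sqrt{w_1}\,M_n={}&M_{n+1}(w_1,w_1,w_2,\dots)+\partial_{w_1}M_n+\frac{M_{n-1}(w_2,\dots)}{2\sqrt{w_1}}\\
&+2\sum_{j\ge2}\Big([\mathcal QM_{n-1}(\cdot,\hat w_j)](w_1,w_j)+[\mathcal Q\sqrt{\cdot}\,](w_1,w_j)\,M_{n-2}(\hat w_j)\Big),
\end{align*}
where $\hat w_j$ lists the variables other than $w_1$ and $w_j$. Let $D_n$ be the difference between the functions $M_n$ of two solutions. It satisfies the same linear system, with $D_0=0$.

Take $\zeta$ in the sector $\Sigma=\{|\Re\zeta|\le2\Im\zeta\}$, with $R=|\zeta|$ large. Let $B_\pm$ be the discs $|w\mp\zeta|<R/4$, with coordinates $u=8(w\mp\zeta)/R$. Expand a function on $(B_+\cup B_-)^n$ in the monomials $\prod_j\mathbf 1_{B_\pm}(w_j)u_j^{m_j}$. For $\frac12\le\rho\le1$, let $\|\cdot\|_\rho$ be the sum of the moduli of the coefficients, weighted by $\rho^{\sum m_j}$.

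This norm is submultiplicative, and it does not increase under restriction to a diagonal. Also $\|\cdot\|_1\le4^n\sup|\cdot|$. A direct computation gives
\[
\|\mathcal Q(\mathbf 1_{B_\pm}u^m)\|_\rho\le CR^{-2}(1+m^2)\rho^m .
\]
On a single disc the difference quotient is a polynomial, and on different discs $1/(w-w')$ has norm $O(1/R)$.

Let $k=\lfloor\theta R^{3/2}\rfloor$, with $\theta$ a small constant, and let $\rho'=\rho-1/(2k)\ge\frac12$. We have $\sum m_j^2\le(\sum m_j)^2$, and $m^i\rho'^m\le Ck^i\rho^m$ for $i=1,2$. So for $n\le2k$,
\[
\|D_n\|_{\rho'}\le\frac C{\sqrt R}\Big(\|D_{n+1}\|_\rho+\frac kR\|D_n\|_\rho+\Big(\frac1{\sqrt R}+\frac{k^2}{R^2}\Big)\|D_{n-1}\|_\rho+\frac k{R^{3/2}}\|D_{n-2}\|_\rho\Big).
\]
Suppose that $\|D_l\|_\rho\le X(\theta\sqrt R)^l$ for $l\le n+1$. Then the right side is at most $C(3\theta+o(1))X(\theta\sqrt R)^n$. This is at most $\frac12X(\theta\sqrt R)^n$, for small $\theta$ and large $R$.

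On the discs, $\Im s$ and $\Im\sqrt w$ have the same sign, so $|\Delta|\le C|s^2-w|/\sqrt R$. By \eqref{mom}, $\|\Delta\|_{L^n}\le CR^{-1/4}$ for $n\le2k$. Hence $\|D_n\|_1\le(\theta\sqrt R)^n$ for these $n$. After $k$ iterations,
\[
\|D_n\|_{1/2}\le2^{-k}(\theta\sqrt R)^n\qquad(n\le k).
\]

Now fix $w_1,\dots,w_n$ with $|\Im w_j|>1$, and let $\epsilon_j$ be the sign of $\Im w_j$. The function
\[
\zeta\mapsto D_n(w_1+\epsilon_1\zeta,\dots,w_n+\epsilon_n\zeta)
\]
is analytic on $\Sigma$, and we have shown that it is $O(e^{-c|\zeta|^{3/2}})$ there. The opening of $\Sigma$ is $2\arctan2>2\pi/3$. By the Phragm\'en--Lindel\"of principle the function vanishes identically, so $D_n=0$. By \eqref{mom}, the mixed moments determine the law of $s$ on $|\Im w|>1$. Analyticity then determines it everywhere.
\end{proof}

\end{document}
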